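# A Distribution-Free Lower Bound for Hierarchical Split Federated Learning of Linear Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical Split Federated Learning (HierSFL) keeps one client-side sub-model per client and one server-side sub-model per edge server, and averages them to form the global model. The cut therefore determines the total number $p$ of stored parameters. We consider linear models with squared loss, independent samples with finite second moments, and label noise of variance at least $\sigma^2$. We prove a finite-sample trade-off between the training loss before averaging and the test loss after it, valid for every feature distribution and every training algorithm. With $Z$ edge servers, $d$ model parameters and $M=p$ IID samples, training loss $\ell\sigma^2$ forces excess test loss at least about $\sigma^2Z(d/M)^2/(4\ell)$ when $Z/M\ll\ell\ll d/M$. For large datasets, $p/M$ near one and small $\ell$, an example matches the bound within a factor $(1+(\sqrt n-1)c/d)^2$, where $n$ is the number of clients per edge server and $c$ is the client-side size. For a single client, the bound is asymptotically exact and makes the Marchenko–Pastur trade-off of Ghosh and Belkin distribution-free.**

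## I. Introduction

Split Federated Learning (SFL) lets weak devices train a large model by moving its upper layers to a server [2]. Zhang et al. [1] study a client-edge-cloud version, HierSFL. Each edge server averages its server-side sub-models after every iteration and its client-side sub-models after every $\tau_1$ iterations. From convergence upper bounds and test accuracy experiments, they conclude that shallower cuts are better, and that this asynchronous schedule is better than the synchronous one.

Other studies of SFL give convergence guarantees [3], experiments on the cut [4], and stability bounds with examples in which two cuts change rank [5]. Hellkvist et al. [6] show that the test error of CoCoA on Gaussian and sub-Gaussian data depends strongly on how the unknowns are partitioned. Each of these results concerns a particular algorithm.

General obstructions are known for centralized regression with $p$ parameters and $M$ samples. Muthukumar et al. [7] bound the error of the best interpolator. Holzmüller [8] proves the distribution-free bound $\sigma^2M/(p+1-M)$ for exact interpolation, and Mourtada [9] proves a counterpart for $p\le M$. For training loss $\ell\sigma^2$ with $\ell<1$, Ghosh and Belkin [10] prove the universal bound $\sigma^2(M/p)(1-\sqrt\ell)^2$. They note that it is loose near $p=M$, where they obtain $\sigma^2(1-\ell)^2/(4\ell)$ asymptotically by assuming a Marchenko–Pastur spectrum.

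These bounds concern the entire fitted vector. In HierSFL, averaging discards $p-d$ of the $p$ fitted coordinates, and a well-designed method might hide its error there. This raises three questions. **(1)** Is there a cut that is bad for every distribution and every method that fits the data closely? **(2)** How much can averaging over edge servers repair? **(3)** Can the preference in [1] for shallow cuts and asynchronous aggregation be strengthened to a general ordering of test losses?

We answer these questions for linear models with noisy labels. Theorem 1 shows that such a cut occurs where the number of stored parameters meets the number of samples, which settles **(1)**. Near this cut, Theorems 1 and 2 show that $Z$ edge servers improve the best asymptotic trade-off by a factor of order $Z$, for a fixed edge size and small training loss. This addresses **(2)**. Corollary 3 and Proposition 1 answer **(3)** negatively for long aggregation intervals.

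The reduction to a ridge problem follows [7], [10], and the use of leave-one-out leverages follows [8], [9]. The new steps are a trace identity that isolates the coordinates surviving aggregation, and a negative-dependence inequality between edge servers.

Section II describes the system. Section III establishes the lower bound, Section IV gives examples and comparisons, and Section V concludes. The lemmas are proved in the Appendix.

## II. Hierarchical Split Training of Linear Models

### A. Data and Stored Parameters

There are $Z$ edge servers with $n$ clients each, so there are $N=nZ$ clients. Each client holds $m$ samples $(\phi_j,y_j)\in\mathbb R^d\times\mathbb R$, and $M=Nm$. A model $x\in\mathbb R^d$ predicts $\phi^\top x$. The features may be any fixed function of the input, such as the parameter gradient of a network linearized at initialization.

The cut places the first $c$ coordinates on the client side, where $0\le c\le d$. Client $i$ stores $r_i\in\mathbb R^c$ and edge server $z$ stores $s_z\in\mathbb R^{d-c}$. A *configuration* $\theta$ lists all these vectors. Its dimension is

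$$p=Nc+Z(d-c).$$

Its training loss and its aggregated model are

$$\widehat{\mathcal L}(\theta)=\frac1M\sum_{j}\big(\phi_j^\top[r_{i(j)},s_{z(j)}]-y_j\big)^2,\qquad \bar x=\Big[\frac1N\sum_i r_i,\ \frac1Z\sum_z s_z\Big], \tag{1}$$

where $i(j)$ and $z(j)$ are the client and edge server of sample $j$.

### B. Client-Edge-Cloud Training Methods

Let $X_i$ be the feature matrix of client $i$, and let $f_i$ be half its mean squared error. The HierSFL algorithm of [1], with full-batch gradients, starts from a fixed $x^0$ and runs $K$ cloud rounds.

*1) Split Iteration:* Simultaneously,

$$r_i\leftarrow r_i-\eta\nabla_r f_i(r_i,s_z),\qquad s_z\leftarrow s_z-\frac\eta n\sum_{i\in z}\nabla_s f_i(r_i,s_z). \tag{2}$$

*2) Edge Aggregation:* After $\tau_1$ iterations, the $r_i$ are averaged within each edge server.

*3) Cloud Aggregation:* After $\tau_2$ edge aggregations, both sub-models are averaged over all edge servers.

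More generally, a *training method* is any measurable, possibly randomized, rule that chooses $\theta$ from all the data and outputs the average $\bar x$ in (1). It may use unlimited communication and may know the data distribution. For HierSFL, $\theta$ is the configuration just before the last edge aggregation.

## III. Lower Bound Analysis

### A. Preliminaries

**Assumption 1.** *(Independence). The $M$ samples are independent. Their distributions may differ.*

**Assumption 2.** *(Second Moments). There is a matrix $\Sigma\succ0$ with $\mathbb E\phi_j\phi_j^\top\preceq\Sigma$ for all $j$.*

**Assumption 3.** *(Label Noise). For all $j$, $\mathbb Ey_j^2<\infty$ and $\operatorname{Var}(y_j\mid\phi_j)\ge\sigma^2>0$ almost surely.*

Fix any $x^*\in\mathbb R^d$ and define

$$\mathcal L=\mathbb E\,\widehat{\mathcal L}(\theta),\qquad \mathcal R=\mathbb E\,(\bar x-x^*)^\top\Sigma(\bar x-x^*).$$

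For IID data, take $\Sigma=\mathbb E\phi\phi^\top$ and let $x^*$ minimize the population loss. Then $\mathcal R$ is the excess test loss. For non-IID data, $\Sigma$ can be a sufficiently large multiple of a positive definite test second-moment matrix. We write

$$\delta=\frac dM,\qquad \gamma=\frac pM,\qquad \kappa=\frac{p+Z}M-1,\qquad \mu=1-\gamma+\delta\le1 .$$

We next separate the coordinates that aggregation keeps from those it discards. Let $\bar r_z$ be the mean of the $r_i$ at edge server $z$, and put $x_z=\Sigma^{1/2}([\bar r_z,s_z]-x^*)$. Let $v_z$ list the differences $r_i-\bar r_z$ for the first $n-1$ clients of $z$. The last difference is minus their sum. We identify $\theta$ with $(x_z,v_z)_{z\le Z}$.

Set $e_j=y_j-\phi_j^\top x^*$. In the lemmas and their proofs, $\phi_j$ then denotes the whitened vector $\Sigma^{-1/2}\phi_j$. In these coordinates,

$$M\mathcal L=\mathbb E\|A\theta-e\|^2,\qquad \mathcal R=\mathbb E\|J\theta\|^2,\qquad J\theta=\frac1Z\sum_z x_z .$$

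Row $a_j$ of the $M\times p$ matrix $A$ equals $(\phi_j,\psi_j)$ in block $z(j)$ and is zero elsewhere. The vector $\psi_j$ depends only on the features of sample $j$.

We call any random matrix of this block shape *admissible* if its rows are independent and $\mathbb E\phi_j\phi_j^\top\preceq I$. No further condition is placed on $\psi_j$. We call $A$ *regular* if $A^\top A-a_ja_j^\top+J^\top J$ is invertible for every $j$.

### B. Proof Outline and Main Result

Lemma 1 reduces the trade-off to the trace of one matrix. Lemma 2 computes the total influence of the labels on the aggregated predictions, and Lemma 3 bounds each influence separately. Comparing the two gives Lemma 4.

**Lemma 1.** *(Reduction to a Trace). For $t\ge0$ there is a matrix $0\preceq B\preceq I$, depending only on $A$ and $t$, such that*

$$\min_\theta\ \big\{t\|J\theta\|^2+\|A\theta-e\|^2\big\}=e^\top Be\quad\text{for all }e. \tag{3}$$

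*Let $U=\operatorname{tr}B$. Under Assumptions 1 to 3, every training method satisfies $t\mathcal R+M\mathcal L\ge\sigma^2\,\mathbb EU$ for $t>0$, and $\mathcal L\ge\sigma^2(1-\gamma)_+$.*

For regular $A$ and $t>0$, define

$$C=(A^\top A+tJ^\top J)^{-1},\qquad h_j=a_j^\top Ca_j,\qquad D=t\operatorname{tr}JCJ^\top .$$

**Lemma 2.** *(Trace Identities). We have $0\le h_j\le1$, $0\le D\le d$, and*

$$U=\sum_j(1-h_j)=M-p+D,\qquad \sum_j\phi_j^\top JCa_j=d-D. \tag{4}$$

The first identity counts all $p$ parameters, whereas the second counts only the $d$ that survive aggregation.

**Lemma 3.** *(Influence of One Sample). For regular $A$ and $t>0$, there are matrices $V_j\succeq0$, each depending only on the rows other than $j$, such that*

$$(\phi_j^\top JCa_j)^2\le h_j(1-h_j)\,\phi_j^\top V_j\phi_j,\qquad \sum_j\operatorname{tr}V_j\le\frac{M(D+Z)}{Zt}. \tag{5}$$

The factor $Z$ in the denominator is where the hierarchy enters.

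**Lemma 4.** *(Distribution-Free Trace Bound). Let $A$ be admissible, not necessarily regular, and let $(1-\gamma)_+<u<\mu$. Then $\mathbb EU\ge Mu$ for*

$$t=T(u):=\frac{M\,u(1-u)(u+\kappa)}{Z(\mu-u)^2}. \tag{6}$$

These lemmas yield the main result.

**Theorem 1.** *(Training Loss Versus Aggregated Test Loss). Under Assumptions 1 to 3, consider any cut and any training method with $\mathcal L\le\sigma^2\ell$. For every $u$ with $(1-\gamma)_+<u<\mu$,*

$$\mathcal R\ \ge\ \sigma^2Z\,\frac{(u-\ell)(\mu-u)^2}{u(1-u)(u+\kappa)}. \tag{7}$$

*Moreover, $\ell+\kappa>0$ and*

$$\mathcal R\ \ge\ \sigma^2Z\left(\frac{\delta}{\sqrt\ell+\sqrt{\ell+\kappa}}-\sqrt{\ell+\kappa}\right)_+^2 . \tag{8}$$

*Proof.* Lemmas 1 and 4 give $T(u)\mathcal R+M\sigma^2\ell\ge M\sigma^2u$, which is (7). Lemma 1 also gives $\ell\ge(1-\gamma)_+$, so $\ell+\kappa\ge Z/M$.

Suppose that $\ell>0$ and that the right side of (8) is positive. Put $a=\sqrt\ell$, $b=\sqrt{\ell+\kappa}$ and $u=a(a+b)$. Then

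$$u-\ell=ab,\qquad u+\kappa=b(a+b),\qquad \mu-u>\delta-b(a+b)>0.$$

Thus $u$ is allowed in (7), and $1-u\le1$ gives (8). The case $\ell=0$ follows by letting $\ell\downarrow0$. ∎

When $p=M$ and $Z/M\ll\ell\ll\delta$, the bound is approximately $\sigma^2Z\delta^2/(4\ell)$. Halving the training loss of the split models then doubles the lower bound for their average.

**Corollary 1.** *(A Single Client). In Theorem 1, let $N=Z=1$ and $\ell<1$. Then*

$$\mathcal R\ \ge\ \frac{\sigma^2(1-\ell)^2}{\big(\sqrt{(1+\kappa)\ell}+\sqrt{\ell+\kappa}\big)^2},\qquad 1+\kappa=\frac{p+1}M. \tag{9}$$

*Proof.* Here $\mu=1$, and by continuity we may assume $\ell>0$. Keep $a,b$ as above and let $g=\sqrt{1+\kappa}$. Write the bound as $\sigma^2\rho$, and set $u_0=a(ga+b)/(g+ab)$. Then

$$u_0-\ell=\frac{ab(1-a^2)}{g+ab}>0,\qquad 1-u_0=\frac{g(1-a^2)}{g+ab}>0 .$$

Expanding with $g^2=1-a^2+b^2$ gives

$$\rho\,u(u+\kappa)-(u-\ell)(1-u)=(1+\rho)(u-u_0)^2 .$$

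Hence the maximum of (7) is $\sigma^2\rho$, attained at $u_0$. ∎

At $\ell=0$, (9) is the bound of [8]. Since $b\le g$, it implies the universal bound of [10] with $p+1$ in place of $p$. At $p=M\to\infty$ it tends to $\sigma^2(1-\ell)^2/(4\ell)$, now without any spectral assumption.

The trade-off is not caused by rare datasets.

**Corollary 2.** *(High Probability). Under Assumptions 1 and 2, let the $e_j$ be IID $\mathcal N(0,\sigma^2)$ and independent of the features. Fix $\ell_0\ge(1-\gamma)_+$ and $\xi>0$, and put $\ell=\ell_0+3\sqrt{\xi/M}$. With probability at least $1-2e^{-\xi}$, every configuration with $\widehat{\mathcal L}\le\sigma^2\ell_0$ has $(\bar x-x^*)^\top\Sigma(\bar x-x^*)$ at least the right side of (8).*

*Proof.* Take $u$ as in the proof of (8) and $t=T(u)$. Deleting row $j$ in (3) is equivalent to minimizing over $e_j$. This replaces $B$ by a Schur complement and lowers its trace by $(B^2)_{jj}/B_{jj}\in[0,1]$, or by zero if $B_{jj}=0$. Replacing one row therefore changes $U$ by at most one.

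McDiarmid's inequality [11] for such functions states that $\Pr(U\le\mathbb EU-w)\le e^{-2w^2/M}$. With Lemma 4, this gives $U\ge Mu-\sqrt{M\xi/2}$ except with probability $e^{-\xi}$. By [12, Lemma 1], conditionally on $A$, we have $e^\top Be\ge\sigma^2(U-2\|B\|_F\sqrt\xi)$ except with probability $e^{-\xi}$.

Since $\|B\|_F\le\sqrt M$, on both events the minimum in (3) is at least $\sigma^2(Mu-3\sqrt{M\xi})$. Every configuration with $\widehat{\mathcal L}\le\sigma^2\ell_0$ then satisfies $t\|J\theta\|^2\ge\sigma^2M(u-\ell)$. We conclude as in Theorem 1. ∎

## IV. Examples and Comparisons

### A. Tightness of the Lower Bound

**Theorem 2.** *(A Nearly Matching Example). Fix $n$ and $Z$. Let $m\to\infty$ with $c/m\to\alpha>0$ and $(d-c)/(nm)\to\beta>0$. Put $k=\alpha+\beta-1$ and $\omega=\alpha/\sqrt n+\beta$. Suppose that $\ell>(-k)_+$ and $\ell+k<\omega$. Then there are IID distributions satisfying Assumptions 1 to 3 with $\Sigma=\mathbb E\phi\phi^\top$, and training methods, such that $\mathcal L\to\sigma^2\ell$ and*

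$$\limsup\mathcal R\le\frac{\sigma^2(\omega+|k|)^2}{Z\big(\sqrt\ell+\sqrt{\ell+k}\big)^2}. \tag{10}$$

*Proof. Step 1: one Gaussian block.* This is the standard ridge calculation; compare [10]. Let $G$ be a standard Gaussian matrix with $(1+o(1))\nu$ rows and $(1+k_0+o(1))\nu$ columns, where $k_0>-1$. Let $v$ minimize $\|Gv-\varepsilon\|^2+\nu\lambda\|v\|^2$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$.

The expected minimum divided by $\sigma^2\nu$ is $\nu^{-1}\mathbb E\operatorname{tr}\lambda(GG^\top/\nu+\lambda I)^{-1}$. By the Marchenko–Pastur law [13], it converges to the solution $u(\lambda)\in((-k_0)_+,1)$ of

$$u(u+k_0)=\lambda(1-u).$$

By bounded convergence, the same holds if the number of rows is random, is at most a constant times $\nu$, and is $(1+o(1))\nu$ in probability.

Before the limit, this function of $\lambda$ is concave with derivative $\mathbb E\|v\|^2/\sigma^2$. The limit is differentiable, so the derivatives converge. Thus

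$$\mathbb E\|v\|^2\to\sigma^2u',\qquad \nu^{-1}\mathbb E\|Gv-\varepsilon\|^2\to\sigma^2(u-\lambda u').$$

Given $(-k_0)_+<\ell_0<1$, choose $\lambda$ to maximize $(u(\lambda)-\ell_0)/\lambda$. This function is negative near zero, is positive somewhere, and vanishes at infinity, so the maximum is interior. At the maximizer $u-\lambda u'=\ell_0$, and

$$u'=\max_u\frac{(u-\ell_0)(1-u)}{u(u+k_0)}\le\frac1{(\sqrt{\ell_0}+\sqrt{\ell_0+k_0})^2}. \tag{11}$$

The inequality follows from $(w+a^2)(w+b^2)\ge w(a+b)^2$, with $w=u-\ell_0$, $a^2=\ell_0$ and $b^2=\ell_0+k_0$.

*Step 2: two sample types.* Define

$$w_r=\frac{\alpha}{\sqrt n\,\omega},\qquad w_s=\frac\beta\omega,\qquad \pi_r=\alpha-kw_r,\qquad \pi_s=\beta-kw_s .$$

Then $w_r+w_s=\pi_r+\pi_s=1$. The condition $\ell+k<\omega$ gives $\pi_q>\ell w_q>0$ for $q\in\{r,s\}$.

With probability $\pi_r$, let a sample have standard Gaussian client-side features and zero server-side features. With probability $\pi_s$, reverse the roles. Let the labels be independent $\mathcal N(0,\sigma^2)$. Then $x^*=0$ and $\Sigma=\operatorname{diag}(\pi_rI,\pi_sI)$.

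The training loss separates into $N$ client blocks with $\nu=\pi_rm$ and $Z$ server blocks with $\nu=\pi_snm$. A block of type $q$ has $k_0=kw_q/\pi_q$. Apply Step 1 to it with $\ell_0=\ell w_q/\pi_q$. The overall training loss tends to $\sigma^2\ell(w_r+w_s)=\sigma^2\ell$.

Given the features, the fitted blocks are independent and centered. Hence $\mathcal R=\pi_r\mathbb E\|r_1\|^2/N+\pi_s\mathbb E\|s_1\|^2/Z$, and (11) yields

$$\limsup\mathcal R\le\frac{\sigma^2}{Z(\sqrt\ell+\sqrt{\ell+k})^2}\left(\frac{\pi_r^2}{nw_r}+\frac{\pi_s^2}{w_s}\right).$$

Finally, $\pi_r\le\alpha(1+|k|/\omega)$, $\pi_s\le\beta(1+|k|/\omega)$, and $\alpha^2/(nw_r)+\beta^2/w_s=\omega^2$. This proves (10). ∎

In the same limit, $\kappa\to k$ and $Z\delta\to\omega_0:=\alpha/n+\beta$. For all distributions and methods in Theorem 1 with $\mathcal L\to\sigma^2\ell$, (8) gives

$$\liminf\mathcal R\ge\frac{\sigma^2\big(\omega_0-2Z(\ell+|k|)\big)_+^2}{Z\big(\sqrt\ell+\sqrt{\ell+k}\big)^2}. \tag{12}$$

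As $\ell,k\to0$, the ratio of (10) to (12) is asymptotic to

$$(\omega/\omega_0)^2=\lim_{m\to\infty}\big(1+(\sqrt n-1)c/d\big)^2 .$$

This ratio is at most $n$, and at most $4$ when $c\le d/\sqrt n$. It tends to one as $n\to\infty$ with $\alpha,\beta$ fixed. Thus the dependence on $\ell$, $k$ and $Z$ is sharp in this regime, and (8) cannot be multiplied by any universal constant larger than one. For a single client, the equality in (11) shows that Gaussian features attain (9) asymptotically for every $(-k)_+<\ell<1$.

### B. Effect of the Cut on HierSFL

As $c$ increases from $0$ to $d$, the count $p$ increases from $Zd$ to $Nd$. Suppose that $m<d<nm$, so the data of one edge server can determine the model while the data of one client cannot. Then $p$ crosses $M$ at

$$c^*=\frac{nm-d}{n-1}.$$

If cuts are allowed only between layers of at most $w$ parameters, some cut has $|p-M|\le(N-Z)w/2$.

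For the rest of this section the samples are IID, $\Sigma=\mathbb E\phi\phi^\top$ is finite, and $y=\phi^\top x^*+\varepsilon$. The noise is centered, has variance $\sigma^2$, and is independent of $\phi$. The step size may depend on the features but not on $\tau_1$, and it satisfies $0<\eta\le m/\max_i\|X_i\|^2$.

**Corollary 3.** *(Long Aggregation Intervals). Suppose that $\phi$ has a density, and let $\Delta=|p-M|+Z$. For all fixed $K,\tau_2\ge1$, HierSFL satisfies*

$$\liminf_{\tau_1\to\infty}\mathcal R\ \ge\ \frac{\sigma^2Z\,(d-2\Delta)_+^2}{2M\Delta}. \tag{13}$$

*Proof.* Use the norm $\|\theta\|_\circ^2=N^{-1}\sum_i\|r_i\|^2+Z^{-1}\sum_z\|s_z\|^2$. In its inner product, (2) is gradient descent on $\widehat{\mathcal L}/2$. The Hessian $H$ has quadratic form $M^{-1}\sum_i\|X_i[r_i,s_z]\|^2$, so $0\preceq\eta H\preceq I$.

The affine map given by $\tau_1$ iterations therefore converges to the projection onto the minimizers of $\widehat{\mathcal L}$. Only $K\tau_2$ such maps are composed, so the last configuration converges almost surely to a minimizer.

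The design matrix of each edge server has rank $\min(nm,p/Z)$ almost surely. Its minors are polynomials in the features, so one example of this rank suffices. If $c\ge m$, give each client linearly independent client-side features. If $c<m$, give $c$ samples of each client the client-side unit vectors, and give as many remaining samples as possible distinct server-side unit vectors.

The limiting method thus has $\mathcal L=\sigma^2\ell$ with $\ell=(1-\gamma)_+$. In the notation of the proof of Theorem 1, $a^2+b^2=\Delta/M$, so $b(a+b)\le(a+b)^2\le2\Delta/M$. Apply (8) to the limiting method and use Fatou's lemma. ∎

### C. Comparison with Deeper Cuts and Synchronous Aggregation

Averaging both sub-models only every $\tau_1$ iterations produces the same iterates as the cut $c=d$; compare [4]. The next elementary bound therefore also covers the synchronous schedule.

**Proposition 1.** *If $\phi\sim\mathcal N(0,I)$ and $c\ge m+2$, then for every $\tau_1$,*

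$$\sqrt{\mathcal R}\le\|x^0-x^*\|+K\tau_2\,\sigma\sqrt{m/(c-m-1)} .$$

*Proof.* Let $\theta^*$ be the configuration whose copies all equal $x^*$. Let $R_i$ consist of the first $c$ columns of $X_i$, and let $\varepsilon_i$ be the noise vector of client $i$. Adding $R_i^+\varepsilon_i$ to each client-side copy in $\theta^*$ gives a configuration $\theta'$ with zero training loss.

With $P=(I-\eta H)^{\tau_1}$, a run of $\tau_1$ iterations maps $\theta-\theta^*$ to $P(\theta-\theta^*)+(I-P)(\theta'-\theta^*)$. In $\|\cdot\|_\circ$, both $P$ and $I-P$ have norm at most one. Both aggregations are orthogonal projections that fix $\theta^*$. Hence

$$\|\bar x-x^*\|\le\|x^0-x^*\|+K\tau_2\|\theta'-\theta^*\|_\circ .$$

The inverse Wishart mean $\mathbb E(R_iR_i^\top)^{-1}=I/(c-m-1)$ gives $\mathbb E\|\theta'-\theta^*\|_\circ^2=\sigma^2m/(c-m-1)$. Minkowski's inequality finishes the proof. ∎

Consider the topology used in [1], with $N=20$ and $Z=4$. Take $d=2m$, with $m$ divisible by four, so that $c^*=3m/4$. At this cut, (13) equals $\sigma^2(m-4)^2/(10m)$, whatever the feature density. For Gaussian features, every cut $c\ge3m/2+1$ and the synchronous schedule satisfy

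$$\mathcal R\le\big(\|x^0-x^*\|+\sqrt2\,K\tau_2\sigma\big)^2 .$$

Fix $K$, $\tau_2$ and the initial distance. Taking $m$ and then $\tau_1$ large makes the shallower, asynchronous system worse by an arbitrarily large factor. By Theorem 1, replacing its optimizer by any other method that interpolates the data at this cut leaves the lower bound intact.

## V. Conclusion

For linear models with noisy labels, we proved that split models cannot fit the data closely and still average to a good predictor when their total parameter count is near the sample count. The bound holds for all training algorithms and all feature distributions with finite second moments. Its leading constant is optimal as a universal constant. For fixed $n$ and an interior cut, a factor $(1+(\sqrt n-1)c/d)^2$ remains between the bound and our example.

The squared loss does not have the bounded gradients assumed in [1], and Theorem 1 does not constrain methods whose split training loss stays at the noise level. The result therefore limits how far the design rules of [1] extend, without contradicting its experiments at $\tau_1=10$.

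## Appendix: Proofs of the Lemmas

We repeatedly use that $\Omega\succ0$ and $\Omega\succeq Q^\top Q$ imply $0\preceq Q\Omega^{-1}Q^\top\preceq I$.

### A. Proof of Lemma 1

The minimum in (3) is the squared distance from $(e,0)$ to the range of $\theta\mapsto(A\theta,\sqrt tJ\theta)$. Thus $B$ is a principal block of an orthogonal projection, and $0\preceq B\preceq I$.

Given the features, the $e_j$ are independent with variances at least $\sigma^2$. Their conditional mean contributes a nonnegative amount to the quadratic form. Hence $\mathbb E\,e^\top Be\ge\sigma^2\mathbb E\operatorname{tr}B$. Evaluating the objective in (3) at the method's configuration proves the first claim. At $t=0$, $B$ is a projection of rank at least $(M-p)_+$, which proves the second. ∎

### B. Proof of Lemma 2

The opening fact gives $0\le h_j\le1$ and $0\preceq tJCJ^\top\preceq I$. Solving (3) gives $B=I-ACA^\top$, so $U=\sum_j(1-h_j)$. Taking the trace of $CA^\top A=I-tCJ^\top J$ gives $\sum_jh_j=p-D$.

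Let $E:\mathbb R^d\to\mathbb R^p$ copy its argument into every $x_z$ and set every $v_z$ to zero. Then $JE=I$ and $E^\top a_j=\phi_j$. Therefore

$$\sum_j\phi_j^\top JCa_j=\operatorname{tr}(JCA^\top AE)=\operatorname{tr}(JE-tJCJ^\top JE)=d-D.\qquad∎$$

### C. Proof of Lemma 3

Fix $A$. Let $\vartheta\sim\mathcal N(0,C)$ be an auxiliary vector with blocks $\vartheta_z=(x_z,v_z)$, and write $\langle\cdot\rangle$ for expectation over it.

Fix $z$. Let $A'$ and $J'$ be the parts of $A$ and $J$ that belong to the other edge servers, and put $\Omega'=A'^\top A'+tJ'^\top J'$. This is a principal submatrix of $C^{-1}$, so it is positive definite. Since $A$ is block diagonal, the other blocks given $\vartheta_z$ have covariance $\Omega'^{-1}$ and mean $-t\Omega'^{-1}J'^\top x_z/Z$.

Consequently, $J\vartheta$ given $\vartheta_z$ has covariance $F_z$ and mean $W_zx_z/Z$, where

$$F_z=J'\Omega'^{-1}J'^\top,\qquad W_z=I-tF_z,\qquad 0\preceq W_z\preceq I.$$

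For $Z=1$, take $F_z=0$. The conditional mean has covariance $JCJ^\top-F_z$. Using $W_z^2\preceq W_z$ and then the tower property,

$$\operatorname{tr}(JCJ^\top-F_z)=\frac{\langle\|W_zx_z\|^2\rangle}{Z^2}\le\frac{\langle x_z^\top W_zx_z\rangle}{Z^2}=\frac{\langle x_z^\top J\vartheta\rangle}{Z}.$$

Summing over $z$ gives

$$\sum_z\operatorname{tr}(JCJ^\top-F_z)\le\langle\|J\vartheta\|^2\rangle=D/t. \tag{14}$$

For a sample $j$ at edge server $z$, define

$$C_j=(C^{-1}-a_ja_j^\top)^{-1},\qquad V_j=JC_jJ^\top-F_z .$$

Neither matrix involves row $j$. Deleting that row leaves $\Omega'$ unchanged. Hence, under $\mathcal N(0,C_j)$, the matrix $V_j$ is the covariance of the conditional mean of $J\vartheta$ given $\vartheta_z$. In particular, $V_j\succeq0$.

The variable $a_j^\top\vartheta$ depends only on $\vartheta_z$. In its covariance with $\phi_j^\top J\vartheta$ under $\mathcal N(0,C_j)$, we may therefore replace $J\vartheta$ by that conditional mean. The Cauchy–Schwarz inequality gives

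$$(\phi_j^\top JC_ja_j)^2\le(\phi_j^\top V_j\phi_j)(a_j^\top C_ja_j).$$

By the Sherman–Morrison formula, $Ca_j=(1-h_j)C_ja_j$, and hence $h_j=(1-h_j)a_j^\top C_ja_j$. Multiplying the last display by $(1-h_j)^2$ proves the first part of (5).

The matrix $J(C_j-C)J^\top$ is positive semidefinite, has rank at most one, and is at most $JC_jJ^\top\preceq I/t$. Thus $\operatorname{tr}V_j\le\operatorname{tr}(JCJ^\top-F_z)+1/t$. Each edge server has $M/Z$ samples, so (14) proves the second part. ∎

### D. Proof of Lemma 4

First suppose that $A$ is almost surely regular, and put $\bar u=\mathbb EU/M$. Lemma 2 gives $(1-\gamma)_+\le\bar u\le\mu$, together with

$$d-\mathbb ED=M(\mu-\bar u),\qquad \mathbb ED+Z=M(\bar u+\kappa).$$

Independence of the rows gives $\mathbb E\,\phi_j^\top V_j\phi_j\le\mathbb E\operatorname{tr}V_j$. Concavity of $h(1-h)$ gives $\sum_j\mathbb E\,h_j(1-h_j)\le M\bar u(1-\bar u)$.

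Insert (5) into the second identity in (4), and apply Cauchy–Schwarz over $j$ and the data. We obtain

$$M^2(\mu-\bar u)^2\le\frac{M^2(\bar u+\kappa)}{Zt}\cdot M\bar u(1-\bar u).$$

If $\bar u<u$, this says $T(u)=t\le T(\bar u)$. However, $T$ is strictly increasing on $[(1-\gamma)_+,\mu)$. Indeed, it is a positive multiple of the product of $u$, $u+\kappa$, $1/(\mu-u)$ and $(1-u)/(\mu-u)$. The first three factors are nonnegative and increasing, and the last is positive and nondecreasing because $\mu\le1$. This contradiction proves $\bar u\ge u$.

For general $A$, replace each $(\phi_j,\psi_j)$ by $((\phi_j,\psi_j)+\epsilon g_j)/\sqrt{1+\epsilon^2}$, with independent standard Gaussian vectors $g_j$. The resulting matrix $A_\epsilon$ is admissible, and its block entries have a joint density.

We claim that $A_\epsilon$ is almost surely regular. For each $j$, the determinant defining regularity is a polynomial in the block entries, so it suffices to find one point where it is nonzero. After row $j$ is deleted, the smallest possible kernel dimensions of the blocks sum to at most $(p-M)_++1$. This is at most $d$, since $\mu>0$ and $d\ge1$. Choose the blocks so that their kernels lie in $\{v_z=0\}$ and are spanned by disjoint sets of coordinate vectors of $\mathbb R^d$. Then $J$ is injective on the product of these kernels, so the determinant is nonzero.

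Thus $\mathbb EU(A_\epsilon)\ge Mu$. By (3), each diagonal entry of $B$ is an infimum of continuous functions of $A$. Hence $U$ is upper semicontinuous, and $0\le U\le M$. Letting $\epsilon\to0$ along a sequence, the reverse Fatou lemma gives

$$\mathbb EU(A)\ge\limsup\mathbb EU(A_\epsilon)\ge Mu.\qquad∎$$
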